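# Lower Bounds on Log-Linear Interactions in Binary Models for Marginal Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bi-directed graph models and hierarchical log-linear models offer two ways to describe a contingency table with few parameters. We ask how far one distribution of $n$ binary variables can be economical in both ways, assuming that it is strictly positive and does not split into independent subvectors. If such a distribution obeys the Markov property of the bi-directed chain, then its log-linear expansion contains an interaction among at least $cn^{1/12}$ variables. For an arbitrary graph, the interaction order $r$ and the dimension $d$ of the bi-directed model satisfy $n\le Cr^{28}\log d$. Hence, of any bi-directed model and any hierarchical model containing the distribution, one has dimension at least $2^{cn^{1/29}}$. We also construct examples in which both dimensions are at most $2^{\sqrt n+O(\log n)}$. With pairwise interactions only, the longest possible chain has four vertices.

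## 1. Introduction

Darroch, Lauritzen and Speed (1980) connected conditional independence in contingency tables to the vanishing of log-linear interactions. Drton and Richardson (2008a) supplied a counterpart for marginal independence. They associate with a bi-directed graph $G$ a model $\mathbf B(G)$ for binary variables, which has one free parameter for each non-empty connected set of $G$. This count is never smaller than that of the graphical log-linear model with the same edges. In their analysis of survey data, the selected bi-directed model has 62 more parameters than the selected undirected model.

A customary way to save parameters is to discard interactions of high order. Cox and Wermuth (1994) keep only pairwise terms and treat the margins by approximation. One might hope to obtain exact marginal independence by admitting interactions of slightly higher order. It is known that a bi-directed graph is Markov equivalent to an undirected graph only when it is a disjoint union of complete graphs (see Drton and Richardson, 2008b). But this fact compares entire models. It does not prevent $\mathbf B(G)$ from having useful submodels of low order.

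For example, suppose a binary response is recorded on $n$ occasions, and that for every occasion the earlier responses are marginally independent of the later ones. This is the model of the chain $1\leftrightarrow2\leftrightarrow\cdots\leftrightarrow n$, of dimension $n(n+1)/2$. It contains distributions of low order in which the sequence falls apart into short independent stretches. We call a distribution *indecomposable* if the variables cannot be divided into two non-empty independent subvectors. Does the chain model contain even one positive indecomposable distribution of low order?

We show that for long chains it does not. The order must be at least $cn^{1/12}$ (Theorem 9). Here and below, $c$ and $C$ denote positive absolute constants. Our main result, Theorem 13, applies to every graph: a positive indecomposable distribution of order $r$ in $\mathbf B(G)$ on $n\ge2$ variables satisfies

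$$n\le C\,r^{28}\log_2\dim\mathbf B(G).$$

Thus either $\mathbf B(G)$ or every hierarchical model containing the distribution has at least $2^{cn^{1/29}}$ parameters. Theorem 14 shows that the exponent $1/29$ cannot be raised beyond $1/2$. We do not determine the best exponent.

Section 2 fixes notation. In §3 we show that a binary chain can be conditioned without falling apart, and we settle the case of pairwise interactions. Section 4 describes how marginal independence can arise at low order. These results are combined for chains and cycles in §5, and for general graphs in §6. Earlier work is discussed in §7. The Appendix proves the one lemma that requires number theory.

## 2. Bi-directed graphs and log-linear interactions

Let $X=(X_v\mid v\in V)$ be a binary random vector with cell probabilities $p(x)$, and let $n=|V|$. **All distributions in this paper are strictly positive.**

For a bi-directed graph $G$ on $V$, let $\mathrm{Sp}(A)$ consist of $A$ and its neighbours. The model $\mathbf B_+(G)$ comprises the positive distributions under which $X_A\perp\!\!\!\perp X_{V\setminus \mathrm{Sp}(A)}$ for all connected sets $A$. Its dimension is the number of non-empty connected sets. Write $q_A=P(X_A=0)$ for the Möbius parameters, with $q_\emptyset=1$. By Drton and Richardson (2008a, §§2–3), each of the following is equivalent to $p\in\mathbf B_+(G)$:

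- (a) for every $D\subseteq V$, with maximal connected subsets $A_1,\dots,A_k$, the vectors $X_{A_1},\dots,X_{A_k}$ are mutually independent;
- (b) for every such $D$, we have $q_D=q_{A_1}\cdots q_{A_k}$.

A *chain distribution* is a member of $\mathbf B_+(G)$ for the chain on a linearly ordered set. By (a), this means that $X_{<v}\perp\!\!\!\perp X_{>v}$ for all $v$.

Every real function on $\{0,1\}^V$ is a multilinear polynomial in a unique way, and so has a degree. A *subcube* is obtained by fixing some coordinates. The remaining coordinates are *free*.

**Definition 1.** The *order* of a positive function $u$ on a subcube is the degree of $\log u$.

Restriction to a subcube does not increase the order, so neither does conditioning. A hierarchical log-linear model that permits an interaction also permits those on all its subsets. If it contains a distribution of order $r$, its dimension is therefore at least $2^r-1$. Throughout, $r$ is a positive integer.

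To keep track of independent subvectors we use the log-mean linear parameters of Roverato, Lupparelli and La Rocca (2013). They are defined by

$$\log q_A=\sum_{E\subseteq A}\gamma_E .$$

Note that $\gamma_E$ depends only on the distribution of $X_E$. For $W\subseteq V$, the *factors* of $X_W$ are the connected components of the hypergraph on $W$ whose edges are the sets $E\subseteq W$ with $\gamma_E\ne0$.

**Lemma 2.** *For disjoint sets $A,B$, we have $X_A\perp\!\!\!\perp X_B$ if and only if $\gamma_E=0$ for all $E\subseteq A\cup B$ that meet both sets. A non-empty set $J\subseteq W$ is a factor of $X_W$ if and only if $X_J$ is indecomposable and independent of $X_{W\setminus J}$. If $p\in\mathbf B_+(G)$, then every factor is connected in $G$.*

*Proof.* Apply (b) to the disjoint union of the complete graphs on $A$ and $B$. Independence is then equivalent to

$$q_{A'\cup B'}=q_{A'}q_{B'}\qquad\text{for all }A'\subseteq A,\ B'\subseteq B. \tag{1}$$

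Taking logarithms and applying Möbius inversion gives the first claim, and the second follows from it. Finally, (a) and the first claim show that $\gamma_E=0$ whenever $E$ is disconnected in $G$. ∎

## 3. Conditioning in bi-directed chains

We say that $a$ and $b$ *interact* if $X_a$ and $X_b$ are dependent given some value of all the other variables.

**Lemma 3.** *Let $p$ be an indecomposable chain distribution on $\{1,\dots,n\}$, $n\ge2$.*

*(i) For each $v$ there is a value $x_v$ such that, given $X_v=x_v$, the other variables have an indecomposable chain distribution.*

*(ii) Every two vertices interact.*

*Proof.* We first show that $a$ and $b$ interact when $(a,b)=(1,n)$, and when $n\ge3$ and $(a,b)=(2,n)$. The pair $(1,n-1)$ is symmetric to the latter.

For each $i\ne a,b$ take a weight vector $w_i=(w_i(0),w_i(1))\in\mathbb R^2$. Form the $2\times2$ matrix

$$M_{x_ax_b}(w)=\sum_{x_i:\,i\neq a,b}p(x)\prod_{i\ne a,b}w_i(x_i).$$

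Its determinant is a quadratic form in each $w_i$.

If $a<i<b$ and $w_i=(1,1)$, then $M$ has rank at most one, because $X_{<i}\perp\!\!\!\perp X_{>i}$. If $a=2$ and $w_1=(P(X_1=1),-P(X_1=0))$, then the two rows of $M$ add up to zero, because $X_1\perp\!\!\!\perp X_{>2}$. Thus each $i\ne a,b$ has a special vector that makes $\det M$ vanish whatever the other weights are.

Suppose that $a$ and $b$ do not interact. Then $\det M$ also vanishes when all $w_i$ lie in $\{(1,0),(0,1)\}$. Hence it vanishes on a product of triples of pairwise non-proportional vectors. A quadratic form on $\mathbb R^2$ with three such zeros is zero, so $\det M$ vanishes identically.

Now put $w_i=(1+z_i,1)$ and

$$F(z)=\sum_xp(x)\prod_{i=1}^n(1+z_i)^{1-x_i}=\sum_Aq_A\prod_{i\in A}z_i .$$

Expanding in $1+z_a$ and $1+z_b$ gives

$$F\,\partial_a\partial_bF-\partial_aF\,\partial_bF=\det M=0 .$$

So $F$ divides $\partial_aF\,\partial_bF$. Both derivatives are non-zero and of smaller degree than $F$, which must therefore be reducible. Since $F$ has degree one in every variable, it is a product of two non-constant polynomials in complementary sets of variables. Normalizing their constant terms to one yields (1), contrary to indecomposability.

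Claim (i) is trivial for $n=2$. For $n\ge3$, let $a,b$ be the end vertices of the chain on $V\setminus\{v\}$. They interact by the above. Take $x_v$ from a value of the other variables under which $X_a$ and $X_b$ are dependent.

For $w\ne v$, conditioning on $X_v$ preserves the independence of the variables on the two sides of $w$. The conditional distribution is thus a chain distribution, and its factors are intervals. The end vertices $a$ and $b$ lie in the same factor, so there is only one factor.

For (ii), apply (i) to the other $n-2$ vertices in turn. ∎

**Example 4** (*Four-chain*). Put $\sigma_i=(-1)^{x_i}$ and, for $-1/4<\tau<3/4$,

$$p(x)=\tfrac1{16}\left\{1+\tfrac14(\sigma_1\sigma_2+\sigma_2\sigma_3+\sigma_3\sigma_4)+\tau\sigma_1\sigma_2\sigma_3\sigma_4\right\}.$$

Summing over $x_2$ or $x_3$ shows that $p$ is a chain distribution. It is indecomposable because adjacent variables are correlated.

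By sign symmetry, $\log p$ contains only terms of even degree in $\sigma$. Its coefficient of $\sigma_1\sigma_2\sigma_3\sigma_4$ tends to $-\infty$ and $+\infty$ at the two ends of the range of $\tau$. For some $\tau$ this coefficient vanishes, and then $p$ has order two.

**Proposition 5.** *No indecomposable chain distribution on five or more variables has order at most two.*

*Proof.* Suppose otherwise. The conditional odds of $X_3=1$ have the form $s_0\prod_{i\ne3}\theta_i^{x_i}$, and all $\theta_i\ne1$ by Lemma 3(ii). The margin of the other variables is

$$p(x_1,x_2,0,x_4,\dots,x_n)\Big(1+s_0\prod_{i\ne3}\theta_i^{x_i}\Big).$$

It factorizes between $\{1,2\}$ and $\{4,\dots,n\}$, so the third difference of its logarithm in $x_1,x_2,x_4$ vanishes. The first factor in the display has order at most two and contributes nothing to this difference.

With $(a,b,c)=(\theta_1,\theta_2,\theta_4)$, it follows that

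$$(1+s)(1+sab)(1+sac)(1+sbc)-(1+sa)(1+sb)(1+sc)(1+sabc)$$

vanishes at the two distinct points $s=s_0$ and $s=s_0\theta_5$. But this expression equals $s(1-a)(1-b)(1-c)(1-abc\,s^2)$, which has only one positive root. ∎

## 4. Marginal independence at low order

A margin of a distribution of order $r$ is a sum of functions of order at most $r$. The sum itself may have very high order. We now ask how such a sum can factorize.

The *rank* of a family of functions on a subcube $Q$ is the dimension of their linear span. If $S$ is a set of free coordinates of $Q$, an *$S$-fibre* is a subcube of $Q$ whose set of free coordinates is $S$. We call $S$ *distinguishing* for positive functions $u_1,\dots,u_m$ if each ratio $u_i/u_j$, $i\ne j$, is non-constant on every $S$-fibre. This property passes to subfamilies, and to subcubes in which $S$ remains free.

**Lemma 6.** *For each $m$ there is an integer $K=K(m)$ with the following property. Let $t\ge Kr^2$ be an integer. Suppose that at most $m$ positive functions of order at most $r$ are linearly dependent on $Q$ and have $Kr^4t$ disjoint distinguishing sets. Then their rank is strictly smaller on some subcube of $Q$ in which $t$ of these sets remain free.*

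The proof is in the Appendix.

Distinguishing sets can be produced by fixing a few coordinates adaptively. A *decision tree* of depth at most $D$ queries at most $D$ coordinates, each chosen in the light of the earlier answers. Its leaves are subcubes that partition the cube.

**Lemma 7.** *Let $u_1,\dots,u_m$ be positive functions of order at most $r$, and let $T\ge1$ be an integer. There is a decision tree of depth at most $m^4r^2T$ such that, on each leaf, any two or more of the functions that are pairwise non-proportional there have $T$ disjoint distinguishing sets.*

*Proof.* At the current node, consider those polynomials $\log(u_i/u_j)$, $i<j$, that are not constant. Try to choose disjoint sets $S_1,\dots,S_T$ one after another. Each is to consist of the variables of one top-degree monomial from each of these polynomials.

If this succeeds, make the node a leaf. Fixing variables outside a top-degree monomial does not change its coefficient, so the sets are distinguishing.

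If it fails, then the union $U$ of the sets already chosen meets every top-degree monomial of one of the polynomials. Query $U$, which has at most $m^2rT$ elements. Whatever the answers, the degree of that polynomial drops, and no degree increases. The sum of the degrees is initially at most $m^2r$, so there are at most $m^2r$ such rounds. ∎

We say that a function of $(x,y)\in\{0,1\}^A\times\{0,1\}^B$ *splits* if it is a function of $x$ times a function of $y$.

**Proposition 8.** *Let $m\ge2$, and let $u_1,\dots,u_m$ be positive functions of $(x,y)$ of order at most $r$ whose sum splits. Then there is a decision tree of depth at most $b_mr^{8m-4}$ on every leaf of which each $u_k$ splits. The constant $b_m$ depends only on $m$.*

*Proof.* Let $s=\sum_ku_k$, $\alpha_k(x)=u_k(x,0)$ and $\beta_k(y)=u_k(0,y)$. Since $s$ splits,

$$s(0,0)\sum_ku_k(x,y)=\sum_{k,l}\alpha_k(x)\beta_l(y). \tag{2}$$

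The $m+m^2$ functions $u_k$ and $\alpha_k\beta_l$ all have order at most $r$. Apply Lemma 7 to them with

$$T=Kr^2(Kr^4)^{2m-2},\qquad K=K(m+m^2).$$

The resulting tree has the asserted depth.

Fix a leaf, and sort the functions into classes of functions that are proportional on it. If the $\alpha_k$ fall into $a$ classes and the $\beta_l$ into $b$ classes, then their products fall into exactly $ab$ classes. Let $j\le m$ be the number of further classes. It suffices to prove that $j=0$.

Suppose that $j\ge1$. Choose representatives of the classes, using products of representatives $\alpha_k$ and $\beta_l$ for the first $ab$. These $ab+j$ functions have $T$ disjoint distinguishing sets. They are linearly dependent, because the further classes occur only on the left of (2), with positive coefficients. Their rank is thus at most $ab+j-1$.

After at most $j$ applications of Lemma 6 we reach a subcube on which the rank is less than $ab$. Products of linearly independent functions of $x$ with linearly independent functions of $y$ are linearly independent. So on this subcube one of the two families of representatives, say the $\alpha_k$, is dependent. In particular $a\ge2$.

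Fix a representative $\beta_l$ and consider only the $a$ representatives $\alpha_k\beta_l$. Their rank is at most $a-1$. After at most $a-2$ more applications of Lemma 6, their rank is one.

We have used the lemma at most $2m-2$ times, which the choice of $T$ permits, and a distinguishing set remains free. But two proportional functions have no distinguishing set. ∎

## 5. Interactions in chains and cycles

We state the bound for chains so that it also covers a latent class variable. This will be needed for cycles.

**Theorem 9.** *For each $m\ge1$ there is an integer $c_m\ge1$ with the following property. If an indecomposable chain distribution on $n$ variables is a mixture of $m$ positive distributions of order at most $r$, then*

$$n\le c_m\,r^{16m-4}.$$

*In particular, every indecomposable chain distribution on $n\ge2$ variables has order at least $(n/c_1)^{1/12}$.*

*Proof.* Write $p=u_1+\dots+u_m$ with positive functions $u_k$ of order at most $r$. Let $D=\lceil b_{2m}r^{16m-4}\rceil$, and suppose that $n\ge4m^2(D+1)$. Divide the chain into $2m$ intervals, each with at least $2m(D+1)$ vertices.

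We shall fix variables one at a time, always at a value supplied by Lemma 3(i). The remaining variables then keep an indecomposable chain distribution, which is proportional to the sum of the restricted $u_k$.

For $j=1,\dots,2m-1$ proceed as follows. Let $v$ be the last remaining vertex of the $j$th interval. Let $x$ and $y$ denote the remaining variables before and after $v$. By the Markov property, the sum of the $2m$ functions $u_k(x,0,y)$ and $u_k(x,1,y)$ splits. Follow the decision tree of Proposition 8 to a leaf, answering its queries by Lemma 3(i). Then fix $X_v$ in the same way.

Now every $u_k$ splits between the first $j$ intervals and the others, and later restrictions preserve this. Each step fixes at most $D+1$ variables, so no interval is ever exhausted.

Finally, fix further variables until one is left in each interval. We obtain an indecomposable chain $Y_1,\dots,Y_{2m}$ on which every $u_k$ is a product of univariate functions. Thus the $Y_i$ are conditionally independent given a class variable $Z$ with $m$ states.

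The functions $\xi_i=E(Y_i\mid Z)-EY_i$ lie in the $(m-1)$-dimensional space of centred functions of $Z$. For distinct odd $i$ and $j$,

$$E(\xi_i\xi_j)=\operatorname{Cov}(Y_i,Y_j)=0 .$$

There are $m$ odd indices, so some $\xi_i$ is zero. The binary variable $Y_i$ is then independent of $Z$, and hence of the vector of all other $Y_j$. This contradicts indecomposability. ∎

For the rest of this section, let $L=c_2r^{28}$. Note that $L\ge r$.

**Proposition 10.** *Let $G$ be a cycle with more than $2L$ vertices. If $p\in\mathbf B_+(G)$ has order at most $r$, then every factor of $X_V$ has at most $L$ vertices.*

*Proof.* For any vertex $w$, the vector $X_{V\setminus\{w\}}$ has a chain distribution. Let $J$ be one of its factors. The distribution of $X_J$ is unchanged by conditioning on the variables outside $J\cup\{w\}$. Summing over the two values of $X_w$ therefore exhibits it as a mixture of two distributions of order at most $r$. By Theorem 9, $|J|\le L$.

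Let $\mathcal H$ be the hypergraph on $V$ whose edges are the *proper* subsets $E$ with $\gamma_E\neq0$. Each edge omits some $w$, and so has at most $L$ vertices.

Suppose a component of $\mathcal H$ had more than $L$ vertices. Adding its edges one at a time, we could form a connected union of edges with more than $L$ and at most $2L$ vertices. This union would omit some $w$ and lie in a factor of $X_{V\setminus\{w\}}$, which is impossible. So the components $V_1,\dots,V_k$ of $\mathcal H$ have at most $L$ vertices each, and $k\ge2$.

Let $p'$ be the product of the margins of $p$ on $V_1,\dots,V_k$. The distributions $p$ and $p'$ have the same $\gamma_E$, and hence the same $q_E$, for all $E\ne V$. By Möbius inversion,

$$p(x)=p'(x)+\eta\,\chi(x),\qquad \chi(x)=(-1)^{\sum_vx_v},$$

for some real $\eta$. The function

$$t\mapsto\sum_x\chi(x)\log\{p'(x)+t\chi(x)\}$$

is strictly increasing on the interval where it is defined. It vanishes at $t=0$ because $k\ge2$, and at $t=\eta$ because $r<|V|$. Hence $\eta=0$ and $p=p'$. ∎

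A path in $G$ is *bare* if all its inner vertices have degree two in $G$.

**Corollary 11.** *If $\mathbf B_+(G)$ contains an indecomposable distribution of order at most $r$, then every bare path of $G$ has at most $2L$ vertices.*

*Proof.* Suppose that $v_1,\dots,v_{2L+1}$ is a bare path. Let $U$ be its vertex set, $U^\circ$ its set of inner vertices, and $O=V\setminus U$. Close the path into a cycle by joining its ends.

We claim that, given $X_O=o$, the vector $X_U$ obeys the Markov property of this cycle. Let $D\subseteq U$ be disconnected in the cycle. At most one of its arcs contains an end of the path. Any other arc $A$ has the same neighbours in $G$ as in the cycle, so $X_A\perp\!\!\!\perp(X_{D\setminus A},X_O)$. This verifies condition (a) of §2.

By Proposition 10, the factor $J$ of this conditional distribution that contains $v_{L+1}$ is an arc with at most $L$ vertices. Hence $J\subseteq U^\circ$, and $J$ is also a factor of the conditional distribution of $X_{U^\circ}$.

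Since $X_{U^\circ}\perp\!\!\!\perp X_O$, neither $J$ nor the conditional distribution of $X_J$ depends on $o$. It follows that $X_J\perp\!\!\!\perp X_{V\setminus J}$. As $v_1\notin J$, this contradicts indecomposability. ∎

## 6. Independence and parsimony

A connected graph without long bare paths has many connected sets. This follows from a familiar exchange argument for spanning trees (compare Kleitman and West, 1991).

**Lemma 12.** *Let $G$ be a connected graph with $n\ge3$ vertices and $d$ non-empty connected sets. If every bare path has at most $\ell$ vertices, then $n\le2(\ell+4)\log_2d$.*

*Proof.* Take a spanning tree with the largest possible number $\lambda$ of leaves. Its non-leaves together with any set of leaves form a connected set, so $d\ge2^\lambda$. The tree has at most $\lambda-2$ vertices of degree three or more. It is therefore a union of at most $2\lambda-3$ paths $v_0,\dots,v_k$ whose inner vertices have degree two in the tree.

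Suppose that some $v_i$ with $3\le i\le k-3$ is joined to a vertex $w$ by an edge outside the tree. By symmetry, assume that the tree path from $v_i$ to $w$ begins $v_i,v_{i+1},v_{i+2}$. Add the edge $v_iw$ to the tree.

- If $w=v_{i+2}$, delete $v_iv_{i+1}$. This creates one leaf and destroys none.
- Otherwise delete $v_{i+1}v_{i+2}$. This creates two leaves and destroys at most one.

Both cases contradict maximality. Thus, for $k\ge4$, the path $v_2,\dots,v_{k-2}$ is bare in $G$. Each of the paths consequently has at most $\ell+4$ vertices, and $n\le2\lambda(\ell+4)$. ∎

**Theorem 13.** *There are absolute constants $C,c>0$ with the following property. Let $G$ be a bi-directed graph on $n\ge2$ vertices whose binary model has dimension $d$. If $p\in\mathbf B_+(G)$ is indecomposable and has order $r$, then*

$$n\le C\,r^{28}\log_2d. \tag{3}$$

*If $p$ also belongs to a hierarchical log-linear model of dimension $e$, then*

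$$\max(d,e)\ge2^{cn^{1/29}}. \tag{4}$$

*Proof.* Indecomposability implies that $G$ is connected and that $r\ge2$. In particular $d,e\ge3$. Inequality (3) is trivial for $n=2$, and for $n\ge3$ it follows from Corollary 11 and Lemma 12.

Since $e\ge2^r-1$, we have $r\le2\log_2e$. Substituting in (3) gives $n\le2^{28}C\{\log_2\max(d,e)\}^{29}$, which is (4). ∎

The next construction shows that order and dimension can indeed be traded against each other.

**Theorem 14.** *For all integers $n\ge2$ and $1\le \ell\le n$, there are a tree $G$ on $n$ vertices and an indecomposable $p\in\mathbf B_+(G)$ of order at most $\ell+3$ such that*

$$\dim\mathbf B(G)\le n^2\,2^{n/(\ell+1)},$$

*and $p$ lies in a hierarchical model of dimension at most $n2^{\ell+3}$. For $\ell=\lceil\sqrt n\rceil$, both dimensions are at most $2^{\sqrt n+O(\log n)}$.*

*Proof.* Let $k=\lfloor n/(\ell+1)\rfloor$ and $N=n-k$, so that $k\ell\le N\le(k+1)\ell$. Take independent fair bits $U_0,\dots,U_N$ and $S_1,\dots,S_N$. Given these, generate $X_1,\dots,X_N$ independently with

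$$P(X_i=1\mid U,S)=\tfrac14\,(1+S_i+U_{i-1+S_i}).$$

Thus $S_i$ selects which of $U_{i-1}$ and $U_i$ affects $X_i$.

We observe all the $X_i$ and the $k$ selectors $S_\ell,S_{2\ell},\dots,S_{k\ell}$. Their joint distribution $p$ is positive. Let $G$ be the chain on the $X_i$, with each observed $S_i$ attached to $X_i$ as a leaf.

Non-adjacent vertices share none of the independent sources of randomness, so $p\in\mathbf B_+(G)$. Moreover, $\operatorname{Cov}(X_i,X_{i+1})=1/256$ and $\operatorname{Cov}(X_i,S_i)=1/16$, so $p$ is indecomposable.

A connected set is either a single selector, or an interval of the chain with some of its selectors. There are at most $n^22^k$ such sets.

Cut the sequence $U_0,\dots,U_N$ into $k+1$ groups, immediately before $U_\ell,\dots,U_{k\ell}$. Given the observed selectors, each $X_i$ depends on only one group. The $X_i$ therefore fall into $k+1$ conditionally independent sets.

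For $0\le j\le k$, the conditional probability for the $j$th set is a function of the $x_i$ with $j\ell\le i\le(j+1)\ell$ and of at most two observed selectors. Hence $\log p$ is a sum of $k+1$ functions of at most $\ell+3$ variables each. The claims on the order and on the hierarchical model follow. ∎

For $\ell\le n/\log n$, these examples have $r\log d=O(n)$. Hence the exponent 28 in (3) cannot be lowered below one, and the exponent $1/29$ in (4) cannot be raised above $1/2$.

**Example 15** (*Comb*). For even $n$ and $\ell=1$, every vertex of the chain carries one leaf, and the order is at most four. Summing out the leaves gives an indecomposable chain distribution. By Theorem 9 its order is at least $cn^{1/12}$.

## 7. Related work and discussion

The closest earlier results concern conditional independence rather than interaction order. Malouche and Rajaratnam (2011) proved that a Gaussian distribution whose covariance graph is a tree is faithful to that tree. Matúš (1998) studied which stationary sequences on small state spaces are both $m$-dependent and Markov of finite order, and found obstructions for binary sequences. Lemma 3(ii) is a binary, non-stationary statement of this kind. It is also related to the determinantal structure of binary one-dependent processes (Borodin, Diaconis and Fulman, 2010). Such results do not bound the order, since all pairs may interact in a distribution of order two, as in Example 4. We know of no earlier bound that grows with the length of the chain and holds for every indecomposable member of the model.

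Several of our tools are borrowed:

- The factorization criterion in Lemma 3 is standard for multilinear polynomials (see Shpilka and Volkovich, 2010).
- Querying a set that meets all top-degree monomials is an argument of Nisan and Smolensky (see Buhrman and de Wolf, 2002).
- Our use of Markov's inequality follows Nisan and Szegedy (1994). Kothari, Kovacs-Deak, Wang and Yang (2026) apply it at a point of maximal absolute value, as we do in Lemma 17.
- Lemma 6 is modelled on Borel's theorem on linear relations among exponentials, and on gap principles for heights. Its arithmetic input is due to Evertse, Schlickewei and Schmidt (2002), who build on work of Zhang, of Bombieri and Zannier, and of Schmidt on points of small height.

Theorem 9 depends on the variables being binary. On three states, take the stationary Markov chain with transition probabilities $\frac13+\frac1{12}a_ib_j$, where $a=(1,-1,0)$ and $b=(1,1,-2)$. All two-step transition probabilities equal $1/3$. So this sequence obeys the bi-directed chain Markov property at every length, with only pairwise interactions. Sequences of this type are studied by Aaronson, Gilat and Keane (1992).

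Our bounds concern exact independence and the log-linear expansion of the joint table. They do not limit the approximations of Cox and Wermuth (1994), or the sparse marginal log-linear models of Evans and Richardson (2013). The constants obtained in the Appendix are very large, so apart from §3 the lower bounds are of asymptotic interest. It remains open whether the order for chains must grow linearly in $n$, and whether (3) holds with $r$ in place of $r^{28}$.

## Appendix: Polynomial inequalities and heights

**Lemma 16.** *Let $\Phi:Q\to\mathbb R^N$ have coordinates of degree at most $r$, and suppose that $\|\Phi\|_1\le H$ on the subcube $Q$. Let $y_1,\dots,y_s\in Q$ differ from $z\in Q$ in pairwise disjoint sets of coordinates. Then*

$$\min_i\|\Phi(y_i)-\Phi(z)\|_1\le7r^2H/\sqrt s .$$

*If $N=1$, the bound improves to $4r^2H/s$.*

*Proof.* Put $d_i=\Phi(y_i)-\Phi(z)$, and let $I\subseteq\{1,\dots,s\}$. Starting from $z$, flip the $i$th set of coordinates with probability $\tau$, independently for $i\in I$. The expectation of $\Phi$ is a polynomial in $\tau$ of degree at most $r$. It has norm at most $H$ on $[0,1]$, and its derivative at zero is $\sum_{i\in I}d_i$.

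Markov's inequality for polynomials, applied to each linear functional, bounds the norm of this derivative by $2r^2H$. Hence $\|\sum_i\epsilon_id_i\|_1\le4r^2H$ for all signs $\epsilon_i$.

If $N=1$, this gives $\sum_i|d_i|\le4r^2H$. In general, choose the signs uniformly at random. For real $a_i$, Khintchine's inequality gives

$$E\Big|\sum_i\epsilon_ia_i\Big|\ge\Big(\tfrac13\sum_ia_i^2\Big)^{1/2}\ge(3s)^{-1/2}\sum_i|a_i| .$$

Summing over the $N$ coordinates yields $\sum_i\|d_i\|_1\le4\sqrt{3s}\,r^2H$. ∎

**Lemma 17.** *Let $\varphi_1,\dots,\varphi_M$ have degree at most $r$ on $Q$. Let $S_1,\dots,S_t$ be disjoint sets of free coordinates, with $t>4M^2r^2$. If no $\varphi_l$ vanishes identically on any fibre of any $S_i$, then there is a point of $Q$ at which all $\varphi_l$ are non-zero.*

*Proof.* Suppose inductively that $\psi=\varphi_1\cdots\varphi_{l-1}$ is not identically zero, and let $z$ maximize $|\psi|$. In the $S_i$-fibre through $z$, choose $y_i$ with $\varphi_l(y_i)\ne0$. Since $\psi$ has degree at most $Mr$, Lemma 16 gives an $i$ with $|\psi(y_i)-\psi(z)|<|\psi(z)|$. Then $\psi(y_i)\varphi_l(y_i)\ne0$. ∎

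Let $\mathbb F$ be a number field, with its absolute values $|\cdot|_\nu$ normalized as in Evertse, Schlickewei and Schmidt (2002, §2). The absolute logarithmic height of $w\in(\mathbb F^*)^k$ is

$$h(w)=\sum_\nu\log\max_j|w_j|_\nu .$$

It does not depend on $\mathbb F$, is invariant under scaling of $w$, and does not increase when coordinates are omitted. Define

$$\Lambda(w)=\big(\log|w_j/w_k|_\nu\big)_{j<k,\ \nu},$$

a real vector with finitely many non-zero entries. By the product formula, $\|\Lambda(w)\|_1=2\sum_{j<k}h(w_j,w_k)$, and so

$$2h(w)\le\|\Lambda(w)\|_1\le2k\,h(w). \tag{5}$$

Suppose that $\sum_ja_jw_j=0$ has $k-1$ linearly independent solutions $w^{(1)},\dots,w^{(k-1)}$. Then $a$ is proportional to their vector of signed maximal minors. Bounding the minors at each place gives

$$h(a)\le\sum_ih(w^{(i)})+\log(k-1)!. \tag{6}$$

We use the following special case of Theorem 2.1 of Evertse, Schlickewei and Schmidt (2002).

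> Let $j\ge2$ and $g\in(\overline{\mathbb Q}^{\,*})^j$. The solutions $z\in(\overline{\mathbb Q}^{\,*})^j$ of $g_1z_1+\dots+g_jz_j=1$ with $h(z_1,\dots,z_j,1)\le j^{-1}\exp\{-(4j)^{3j}\}$ lie in at most $\exp\{2(5j)^{3j}\}$ proper linear subspaces of $\overline{\mathbb Q}^{\,j}$.

It is obtained by taking their group $\Gamma$ to be generated by $g$. What matters here is that the bounds do not depend on $g$.

**Lemma 18.** *For each $m$ there are $\delta>0$ and $M$ with the following property. For $2\le k\le m$ and $a\in(\overline{\mathbb Q}^{\,*})^k$, there is a list of at most $M$ equations of the form $w_i=\theta w_j$, $i\ne j$, such that every $w\in(\overline{\mathbb Q}^{\,*})^k$ with $\sum_ja_jw_j=0$ and $h(w)\le\delta$ satisfies one of them.*

*Proof.* We use induction on $k$. For $k=2$ the given equation has the required form. For $k\ge3$, divide by $-a_kw_k$ and apply the cited theorem. Every solution of sufficiently small height then satisfies one of boundedly many non-trivial homogeneous linear equations in $w_1,\dots,w_{k-1}$. An equation with a single term has no solutions in non-zero numbers. To each of the others, apply the induction hypothesis in the variables that occur in it. ∎

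*Proof of Lemma 6.* We may assume $m\ge2$. Take $\delta$ and $M$ from Lemma 18. Choose $K>4M^2$ so large that $\varepsilon=7/\sqrt K$ satisfies

$$m^2\varepsilon\le\tfrac12,\qquad 2\varepsilon m\log m!\le\delta .$$

Arrange the distinguishing sets in $Kr^4$ groups of $t$ sets each. Suppose, for a contradiction, that the rank is unchanged on every subcube whose set of free coordinates is the union of one group.

*Reduction to algebraic numbers.* A positive function has order at most $r$ if and only if, on every subcube of dimension $r+1$, its product over the even points equals its product over the odd points. The other hypotheses and our supposition concern positivity, equality of ratios, and vanishing of minors.

Together they form a Boolean combination of polynomial equations and inequalities, with integer coefficients, in the finitely many values $u_j(x)$. By the Tarski–Seidenberg theorem, a system of this kind that has a real solution also has a real algebraic one. So we may assume that all $u_j(x)$ lie in a number field $\mathbb F\subset\mathbb R$.

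*A subcube on which the height varies little.* Take a minimal dependent subfamily, say $u_1,\dots,u_k$. Then $k\ge2$, and $\sum_ja_ju_j=0$ with all $a_j\in\mathbb F^*$. Put

$$R(x)=\big(a_1u_1(x),\dots,a_ku_k(x)\big),\qquad\Phi(x)=\Lambda(R(x)).$$

Apply $\log|\cdot|_\nu$ to the product identities that characterize the order. This shows that every coordinate of $\Phi$ has degree at most $r$. Only finitely many coordinates are not identically zero.

Let $z$ maximize $\|\Phi\|_1$ on $Q$, and call the maximum $H$. For each group, consider the corresponding subcube through $z$, and choose in it a point $y$ maximizing $\|\Phi(y)-\Phi(z)\|_1$. By Lemma 16, one of these subcubes, $Q'$, satisfies $\|\Phi(y)-\Phi(z)\|_1\le\varepsilon H$ for all $y\in Q'$.

Let $w(y)=(u_j(y)/u_j(z))_{j\le k}$. Since $\Lambda(w(y))=\Phi(y)-\Phi(z)$, inequality (5) and the linear relation give

$$h(w(y))\le\varepsilon H/2,\qquad\sum_jR_j(z)\,w_j(y)=0\qquad(y\in Q'). \tag{7}$$

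*The height is bounded.* By our supposition, restriction to $Q'$ is injective on the span of the whole family. So $u_1,\dots,u_k$ still have rank $k-1$ on $Q'$, and some $k-1$ of the vectors $w(y)$ are linearly independent. From (5), (6) and (7),

$$H\le2m\,h(R(z))\le m^2\varepsilon H+2m\log m!.$$

Hence $H\le4m\log m!$, and (7) yields $h(w(y))\le\delta$ for all $y\in Q'$.

*Conclusion.* By Lemma 18, every $y\in Q'$ satisfies one of at most $M$ equations $w_i(y)=\theta w_j(y)$. Those in which $\theta$ is not a positive real number are never satisfied and can be discarded. Thus $Q'$ is covered by the zero sets of at most $M$ polynomials of the form

$$\log u_i-\log u_j-\text{constant},\qquad i\ne j .$$

These have degree at most $r$. None of them is constant on a fibre of any of the $t$ distinguishing sets that are free in $Q'$. Since $t\ge Kr^2>4M^2r^2$, this contradicts Lemma 17. ∎
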